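\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\MM}{\mathcal M}

\title{Fast Matrix Multiplication Beyond $2\times2$:\\
Certified Recursive Optima and a Speed--Accuracy Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficient functional $\Phi$ of a matrix-multiplication algorithm, the sum of the squared norms of its rank-one terms, governs its rounding error in a second-moment model. Xie et al.\ proved that real rank-7 algorithms for $2\times2$ matrices have $\Phi\ge200/9$, so their RMS error constant is at least $5/3$ times that of the cubic algorithm. We extend this in two directions. First, $(200/9)^\ell$ is the exact minimum over all Strassen-type recursions of depth $\ell$, with complex coefficients and an independent full-size change of basis at every node. Second, we determine the best error constant at every speedup, over all shapes and ranks, among algorithms whose term products $U_rV_rW_r$ have spectral radius at most one. This basis-independent class contains all the recursions above. In it, saving an integer factor $L$ in multiplications costs exactly a factor $L$ in RMS error, as an infimum, and Strassen's speedup $8/7$ costs $1.3067\ldots$. At size $2^\ell$ with $7^\ell$ multiplications and $\ell$ large, we lower the error constant from $(5/3)^\ell$ to $1.1436^\ell$, against a floor of $(8/7)^\ell=(1.1428\ldots)^\ell$ in the class and $(8/7)^{\ell/2}$ in general. The recursive optimum fails to be a global optimum for every $\ell\ge5$.
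\end{abstract}

\section{Introduction and Positioning}

Fast matrix multiplication saves products by adding operands before multiplying them \cite{strassen}. In low precision those sums are rounded, and the rounding errors survive the cancellations that make the algorithm exact. A designer therefore needs to know how much accuracy a given saving must cost.

Xie et al.\ \cite{xie} measure that cost by a coefficient functional $\Phi$, the leading coefficient of the mean-squared error in their model of block-scaled fp8. Their main theorem gives the minimum $200/9$ over real rank-7 realizations of $2\times2$ multiplication, attained at a balanced realization $T^*$. Kronecker powers of $T^*$ then have $(5/3)^\ell$ times the RMS constant of cubic multiplication. At depth $\ell>1$ their certificate covers only basis changes of the form $g_1\otimes\cdots\otimes g_\ell$, and they make no optimality claim for complex coefficients or larger shapes. This paper asks how much of the factor $(5/3)^\ell$ is forced by Strassen's recursion and how much by the multiplication count.

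The nearest results concern one base algorithm at a time. Dumas, Pernet, and Sedoglavic (DPS) found $T^*$ by minimizing the related growth factor $\Gamma$ \cite{dps}, and later optimized the orbit of a rank-48 scheme \cite{dps48}. Liu finds the precision cost of the $2\times2$ saving in a worst-case model \cite{liu}. A sequel to \cite{xie} adapts the basis to the operands \cite{gauge}; it also credits the value $200/9$ to Turner (2021), a work we have not consulted. Ballard et al.\ analyze recursions that change algorithm from node to node \cite{ballard}, a freedom that the certificate of \cite{xie} does not cover. Across all algorithms, the available floor is Derksen's value of the nuclear norm \cite{derksen}, which Dai and Lim relate to stability \cite{dailim}. On the constructive side, Pan \cite{pan}, Cohn, Kleinberg, Szegedy, and Umans (CKSU) \cite{cksu}, and Solomonik and Bl\"aser \cite{sb} merge several products into one. Error bounds for such methods appear in \cite{ddhk,sb}, and the multiplication exponent alone has been lowered to $9/4$ \cite{openai}. We know of no earlier matching upper and lower bounds on $\Phi$ as a function of the saving.

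We obtain such bounds from two inequalities. A determinant inequality passes from each node of a recursion tree to its children, whatever bases are chosen there, and gives the exact recursive optimum. An eigenvalue inequality bounds the norm of a term by the share of the product that it computes. That share is unchanged by a change of basis, so the bound needs no classification of algorithms. It is asymptotically attained when mutually orthogonal classical terms are merged.

The paper has three contributions.
\begin{itemize}
\item \textbf{The optimum at every recursion depth.} Theorem~\ref{thm:rec} minimizes $\Phi$, $\Gamma$, and every other positive power sum of the term norms over all complex Strassen-type recursions. The main theorem of \cite{xie} is its real, depth-one, second-moment case.
\item \textbf{An exact frontier across shapes and ranks.} Theorem~\ref{thm:front} gives in closed form the infimum of the error constant at each speedup, for the spectrally bounded class defined in Section~2.
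\item \textbf{An exponentially smaller constant at Strassen's size and count.} Theorem~\ref{thm:size} replaces $(5/3)^\ell$ by $1.1436^\ell$, whose base is within $0.07\%$ of optimal in that class. An explicit improvement already occurs at size $32$.
\end{itemize}
All three are statements about coefficients; we report no measurements. Appendices~A--C complete the proofs.

\section{The Objective Across Shapes and Its Spectral Interpretation}

\subsection{Realizations, Speedup, and the Error Constant}

We write $[U,V,W]$ for the rank-one tensor with matrix factors $U,V,W$, reserve $\otimes$ for the Kronecker product, and use Frobenius norms throughout. A \emph{realization} of $\langle m,k,n\rangle$ is a list $D=\{(U_r,V_r,W_r)\}_{r=1}^R$ of complex matrices of sizes $m\times k$, $k\times n$, and $n\times m$ such that
\begin{equation}\label{eq:exact}
\sum_{r=1}^R[U_r,V_r,W_r]=\MM_{m,k,n}:=\sum_{i,j,h}[e_ie_j^\top,e_je_h^\top,e_he_i^\top].
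\end{equation}
Equivalently, $D$ writes $\tr(ABC)$ as a sum of $R$ products of three linear forms. Put $N=mkn$ and $\lambda_r=\|U_r\|\|V_r\|\|W_r\|$, and define
\[
\Phi_\kappa=\sum_r\lambda_r^\kappa,\qquad \Phi=\Phi_2,\qquad\Gamma=\Phi_1,\qquad
L(D)=\frac NR,\qquad E(D)=\sqrt{\frac{\Phi}{N}}.
\]
We call $L$ the \emph{speedup} and $E$ the \emph{error constant}. Both equal one for the cubic realization, the right side of \eqref{eq:exact}. In the model of \cite{xie}, $E$ is the leading-order RMS error relative to cubic multiplication at the same noise level.

A \emph{sandwich} by invertible $X,Y,Z$ replaces every term by $(XU_rY^{-1},YV_rZ^{-1},ZW_rX^{-1})$. It preserves \eqref{eq:exact}, and it preserves each $\lambda_r$ when $X,Y,Z$ are unitary. A \emph{relabeling} permutes the terms and rescales the three factors of each by scalars with product one.

To \emph{compose} $D$ with realizations $D_1,\dots,D_R$ of a common shape, take all terms
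\[
(U_r\otimes U',\ V_r\otimes V',\ W_r\otimes W'),\qquad (U',V',W')\in D_r.
\]
The result realizes the product shape. If all $D_r$ coincide, then $\Phi_\kappa$, $L$, and $E$ multiply. Composing with a cubic realization therefore enlarges the shape without changing $L$ or $E$.

We also use the following \emph{frame identity} for real vectors and weights. Its two equations have the same coordinates in a different order:
\begin{equation}\label{eq:frame}
\sum_\nu x_\nu\,\alpha_\nu\alpha_\nu^\top\otimes\beta_\nu\beta_\nu^\top\otimes\gamma_\nu\gamma_\nu^\top=I
\quad\Longleftrightarrow\quad
\sum_\nu x_\nu[\alpha_\nu\beta_\nu^\top,\beta_\nu\gamma_\nu^\top,\gamma_\nu\alpha_\nu^\top]=\MM_{m,k,n}.
\end{equation}

For $T^*$ we take the coordinates of Grochow and Moore \cite{gm}. Let $w_1,w_2,w_3\in\R^2$ be unit vectors with sum zero, so that $\sum_aw_aw_a^\top=\frac32I$. Put $S_{ab}=\frac23w_a(w_b-w_a)^\top$ and
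\[
T^*=\{(I,I,I)\}\cup\{(S_{ab},S_{bc},S_{ca}):\{a,b,c\}=\{1,2,3\}\}.
\]
To check exactness, extend the sum to all $a,b,c$, which is harmless because $S_{aa}=0$, and expand the three differences. Six of the eight resulting sums contain an index exactly once and vanish. The other two are $\MM_{2,2,2}$ and $-[I,I,I]$. The factor norms are $\|I\|=\sqrt2$ and $\|S_{ab}\|=2/\sqrt3$.

The class $\mathcal S_\ell$ of \emph{Strassen-type recursions of depth $\ell$} is defined inductively. The only member of $\mathcal S_0$ is scalar multiplication. A member of $\mathcal S_\ell$ is obtained by composing any rank-7 realization of $\langle2,2,2\rangle$ with any seven members of $\mathcal S_{\ell-1}$, and then applying any sandwich in $\mathrm{GL}_{2^\ell}(\C)^3$ and any relabeling. We use de Groote's classification in the following form: over $\R$ or $\C$, any two rank-7 realizations of $\langle2,2,2\rangle$ differ by a sandwich over that field and a relabeling \cite{degroote}.

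\subsection{Term Spectra and the Spectrally Bounded Class}

A sandwich conjugates $U_rV_rW_r$, so the eigenvalues $\mu_{r,i}$ of this product do not depend on the basis. Let $\tau_r=\sum_i|\mu_{r,i}|$ and $\varrho(D)=\max_{r,i}|\mu_{r,i}|$. Applying the linear functional $[U,V,W]\mapsto\tr(UVW)$ to \eqref{eq:exact} gives
\begin{equation}\label{eq:trace}
\sum_{r,i}\mu_{r,i}=N,\qquad\text{hence}\qquad \frac1R\sum_r\tau_r\ge L(D).
\end{equation}
The eigenvalues are tied to the norms by a form of the classical Weyl--Horn inequalities.

\begin{lemma}\label{lem:eig}
Every term satisfies $\sum_i|\mu_{r,i}|^{2/3}\le\lambda_r^{2/3}$.
\end{lemma}
\begin{proof}
Pad $U,V,W$ with zeros to a common square size. By continuity we may assume that they are invertible. Choose a unitary $X$ making $X^*UVWX$ upper triangular, and take QR factorizations $WX=ZT_3$ and $VZ=YT_2$. Then $T_1=X^*UY$ is upper triangular too, since $T_1T_2T_3=X^*UVWX$. The eigenvalues are the products $T_1(i,i)T_2(i,i)T_3(i,i)$, and H\"older's inequality bounds the sum by $(\|T_1\|\|T_2\|\|T_3\|)^{2/3}$.
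\end{proof}

The lemma implies both $\lambda_r\ge\tau_r$ and $\lambda_r^2\ge\tau_r^3/\varrho$. By \eqref{eq:trace} and Jensen's inequality, every realization therefore satisfies
\begin{equation}\label{eq:floor}
E\ge\sqrt L\qquad\text{and}\qquad E\ge L/\sqrt{\varrho}.
\end{equation}
The first bound also follows from Derksen's inequality $\Gamma\ge N$ \cite{derksen}.

We call $D$ \emph{spectrally bounded} if $\varrho(D)\le1$. Each cubic term has the single nonzero eigenvalue $1$, so the condition lets a term do the work of many cubic terms but gives none of them a larger weight. It is preserved by sandwiches, relabelings, and composition. It holds for $T^*$, because $S_{ab}S_{bc}S_{ca}=\frac23w_a(w_a-w_c)^\top$ has rank one and trace one. By de Groote's classification it holds throughout every $\mathcal S_\ell$.

The class also contains every realization with $\sum_r\rank U_r=N$, the least possible value. To see this we use the split flattening (as in, for example, \cite{tomar}). Define matrices by
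\[
F_r\bigl((i,j',h),j\bigr)=U_r(i,j)V_r(j',h),\qquad
G_r\bigl(j,(i',j'',h')\bigr)=\delta_{jj''}W_r(h',i').
\]
Equation~\eqref{eq:exact} says that $\sum_rF_rG_r=I_N$, while $\rank F_r\le\rank U_r$ and $G_rF_r=V_rW_rU_r$. If the ranks of the $U_r$ sum to $N$, the ranges of the $F_rG_r$ form a direct sum. Each $F_rG_r$ is then idempotent, so every nonzero $\mu_{r,i}$ equals $1$.

\section{A Recursion-Wide Optimality Certificate}

\begin{theorem}[optimum at every depth]\label{thm:rec}
For every $\ell\ge1$ and $\kappa>0$,
\[
\min_{D\in\mathcal S_\ell}\Phi_\kappa(D)=\Bigl(2^{3\kappa/2}+6\,(4/3)^{3\kappa/2}\Bigr)^{\ell},
\]
and the $\ell$th Kronecker power of $T^*$ attains the minimum. In particular, the minima of $\Phi$, $E$, and $\Gamma$ are $(200/9)^\ell$, $(5/3)^\ell$, and $(2\sqrt2+16/\sqrt3)^\ell$. For $\ell=1$ the minimizers are, up to relabeling, exactly the unitary sandwiches of $T^*$, and the real minimizers are its orthogonal sandwiches.
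\end{theorem}

The proof has two steps. The first bounds a geometric mean of factor norms, in a form strong enough to pass through a change of basis. The second converts geometric means into power sums.

We begin with a normal form. By de Groote's classification, the outer realization at each node can be taken to be $T^*$, since its sandwich $g$ merges with the node's own sandwich as $g\otimes I$. Relabelings do not affect $\Phi_\kappa$, so we omit them. Multiplying $X$, $Y$, or $Z$ by a scalar is a relabeling, so we also assume $|\det X|=|\det Y|=|\det Z|=1$ at every node.

A term has \emph{type} $j$ if its path through the tree uses $(I,I,I)$ exactly $j$ times. There are $\binom\ell j6^{\ell-j}$ such terms. For an invertible $h\times h$ matrix $A$, put
\[
d(A)=\frac1h\log|\det A|,\qquad\text{and let}\qquad c_{\ell,j}=j\log\sqrt2+(\ell-j)\log\frac2{\sqrt3}.
\]

\begin{lemma}\label{lem:det}
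Let $D\in\mathcal S_\ell$ be in normal form, let $0\le j\le\ell$, and let $A,B\in\mathrm{GL}_{2^\ell}(\C)$. The average of $\log\|AU_rB\|$ over the terms of type $j$ is at least $c_{\ell,j}+d(A)+d(B)$. The same holds for $V_r$ and for $W_r$.
\end{lemma}
\begin{proof}
We use induction on $\ell$; the case $\ell=0$ is an equality. In each of the three positions, the factors of $T^*$ are $I$ and the six matrices $S_{ab}$, so one argument covers $U$, $V$, and $W$. Absorb the root sandwich into $A$ and $B$, which changes neither $d(A)$ nor $d(B)$. Set $h=2^{\ell-1}$. It suffices to prove the bound separately for two groups of type-$j$ terms, ignoring a group if it is empty.

\emph{Terms below the identity.} These have factors $I_2\otimes F$, where $F$ runs over the factors of type $j-1$ in one child. Multiplying $A$ on the left and $B$ on the right by unitary matrices, we may make both upper triangular. Let $A_1,A_2$ and $B_1,B_2$ be their diagonal $h\times h$ blocks. The diagonal blocks of $A(I_2\otimes F)B$ are $A_iFB_i$, so
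\[
\|A(I_2\otimes F)B\|^2\ge\|A_1FB_1\|^2+\|A_2FB_2\|^2\ge2\,\|A_1FB_1\|\,\|A_2FB_2\|.
\]
Take logarithms and apply the induction hypothesis twice. The average over this group is at least
\[
\log\sqrt2+c_{\ell-1,j-1}+\tfrac12\sum_{i=1}^2\bigl(d(A_i)+d(B_i)\bigr)=c_{\ell,j}+d(A)+d(B).
\]

\emph{Terms below the six rank-one factors.} Write $S_{ab}=\frac2{\sqrt3}wz^\top$ with the unit vectors $w=w_a$ and $z=(w_b-w_a)/\sqrt3$. Let $J_w=w\otimes I_h$, and put
\[
A_w=(J_w^*A^*AJ_w)^{1/2},\qquad B_z=(J_z^*BB^*J_z)^{1/2}.
\]
Then $\|A(S_{ab}\otimes F)B\|=\frac2{\sqrt3}\|A_wFB_z\|$. By induction, the average over the type-$j$ terms of this child is at least $c_{\ell,j}+d(A_w)+d(B_z)$.

For a positive definite $P$ and an isometry $J$,
\begin{equation}\label{eq:jensen}
\log\det(J^*PJ)\ge\tr(JJ^*\log P).
\end{equation}
Indeed, let $v_i$ be an orthonormal eigenbasis of $J^*PJ$, and sum the scalar Jensen inequalities $\log\langle Jv_i,PJv_i\rangle\ge\langle Jv_i,(\log P)Jv_i\rangle$. Over the six pairs $(a,b)$, both $ww^\top$ and $zz^\top$ average to $I_2/2$. Applying \eqref{eq:jensen} with $P=A^*A$, the average of $d(A_w)$ is therefore at least
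\[
\frac1{2h}\cdot\frac12\tr\log(A^*A)=d(A).
\]
(This is the determinant inequality for tight frames known from the geometric Brascamp--Lieb inequality \cite{barthe}.) In the same way, $d(B_z)$ averages to at least $d(B)$. The six children have equally many terms of type $j$, so the bound holds for this group as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Take $A=B=I$ in Lemma~\ref{lem:det} and add the three inequalities. The average of $\log\lambda_r$ over type $j$ is at least $3c_{\ell,j}$. The arithmetic--geometric mean inequality gives
\[
\Phi_\kappa(D)\ge\sum_{j=0}^\ell\binom\ell j6^{\ell-j}e^{3\kappa c_{\ell,j}}
=\Bigl(2^{3\kappa/2}+6\,(4/3)^{3\kappa/2}\Bigr)^\ell=\Phi_\kappa(T^*)^\ell.
\]
The Kronecker power attains this value by multiplicativity.

If equality holds at $\ell=1$, then \eqref{eq:jensen} is an equality for $P=X^*X$ and each $J=w_a$. Strict concavity of the logarithm makes every $w_a$ an eigenvector of $P$. Since $w_1$ and $w_2$ are independent and not orthogonal, $P$ is scalar, and $X$ is unitary. The other two positions give the same conclusion for $Y$ and $Z$. For real $D$ the sandwich can be chosen real, and is then orthogonal.
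\end{proof}

Thus no choice of bases inside Strassen's recursion improves on $(5/3)^\ell$. The next section keeps the saving and drops the recursion.

\section{An Exact Frontier Across Shapes and Ranks}

\subsection{The Lower Bound and Its Attainment}

Let $\varphi=(1+\sqrt5)/2$, $\sigma=2\varphi^{5/2}=6.6603\ldots$, and $L_0=1+\varphi^{-3/2}=1.4858\ldots$. Define
\[
\psi(L)=\begin{cases}
1+\sigma(L-1),&0\le L\le L_0,\\
\bigl(1+(L-1)^{2/3}\bigr)^3,&L_0\le L\le2,\\
a^3+(3a^2+3a+1)(L-a),&a\le L\le a+1,\quad a=2,3,\dots.
\end{cases}
\]

\begin{theorem}[speed--accuracy frontier]\label{thm:front}
For every real $L\ge1$,
\[
\inf\bigl\{E(D):\ \varrho(D)\le1,\ L(D)\ge L\bigr\}=\sqrt{\psi(L)/L},
\]
where $D$ ranges over complex realizations of all shapes and ranks. The infimum is unchanged if $D$ is required to be real and square. For integer $L$ it equals $L$.
\end{theorem}

The function $\psi$ arises from the cost of a single term. For $\tau\ge0$ let
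\[
p(\tau)=\bigl(\lfloor\tau\rfloor+(\tau-\lfloor\tau\rfloor)^{2/3}\bigr)^3.
\]
Appendix~A checks that $\psi$ is continuous, convex, and increasing, that $\psi\le p$, and that $\psi(L)/L$ is increasing. The proof then consists of a termwise lower bound and a construction that matches it.

\begin{proof}[Proof of the lower bound]
Let $\varrho(D)\le1$. The vector $(|\mu_{r,i}|)_i$ lies in the polytope $\{x\in[0,1]^m:\sum_ix_i=\tau_r\}$. The concave function $\sum_ix_i^{2/3}$ is minimized at a vertex, and a vertex has at most one coordinate strictly between $0$ and $1$. Lemma~\ref{lem:eig} therefore gives $\lambda_r^2\ge p(\tau_r)\ge\psi(\tau_r)$. By Jensen's inequality and \eqref{eq:trace}, $\Phi(D)\ge R\,\psi(L(D))$. Dividing by $N$ yields
\[
E(D)^2\ge\frac{\psi(L(D))}{L(D)}\ge\frac{\psi(L)}L.\qedhere
\]
\end{proof}

The construction rests on a combinatorial fact due to CKSU, who use such families under the name local strong uniquely solvable puzzles \cite{cksu}. Appendix~B proves the form we need.

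\begin{lemma}\label{lem:puzzle}
For each $t\ge1$ there are $a_t$ ordered partitions $(I_h,J_h,K_h)$ of $\{1,\dots,6t\}$ into parts of size $2t$, where $a_t\le2^{4t}$ and $a_t=2^{4t-o(t)}$, with the following property. Unless $h=h'=h''$, some element lies in exactly one of
\[
I_h\cup J_h,\qquad J_{h'}\cup K_{h'},\qquad K_{h''}\cup I_{h''}.
\]
\end{lemma}

We combine these partitions with the orthonormal centering used by Solomonik and Bl\"aser \cite[Section~5.3]{sb}. The cancellation mechanism is that of \cite{pan,cksu,sb}. What we add is its application to weighted, mutually orthogonal terms, which makes Lemma~\ref{lem:eig} an equality for every resulting term.

\begin{lemma}[orthogonal aggregation]\label{lem:agg}
Let real unit vectors $\alpha_\nu,\beta_\nu,\gamma_\nu$ and weights $x_\nu\in(0,1]$ satisfy \eqref{eq:frame}, and let $N_0=mkn$. Suppose that the indices $\nu$ are split into $g$ groups of size at most $a_t$. Within each group, let the $\alpha_\nu$ be mutually orthogonal, and likewise the $\beta_\nu$ and the $\gamma_\nu$. For an integer $q\ge1$ put $s=q^{2t}$ and $\eta=(q/(q+1))^{6t}$. Then $\langle ms,ks,ns\rangle$ has a real spectrally bounded realization with
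\[
L=\frac{\eta N_0}{g},\qquad
E^2=\frac{\eta}{N_0}\sum_{\text{groups }G}\Bigl(\sum_{\nu\in G}x_\nu^{2/3}\Bigr)^3.
\]
\end{lemma}
\begin{proof}
Take a $(q+1)\times q$ matrix whose columns are orthonormal and orthogonal to the all-ones vector. Its rows $f_0,\dots,f_q\in\R^q$ satisfy
\[
\sum_if_i=0,\qquad\sum_if_if_i^\top=I_q,\qquad\|f_i\|^2=\frac q{q+1}.
\]
For $\omega\in\{0,\dots,q\}^{6t}$ and a set $S$ of $2t$ positions, let $f_S=\bigotimes_{c\in S}f_{\omega_c}\in\R^s$, with factors in increasing order of $c$. Then $\|f_S\|^2=\eta^{1/3}$. Define, as functions of $\omega$,
\[
u_h=f_{I_h}f_{J_h}^\top,\qquad v_h=f_{J_h}f_{K_h}^\top,\qquad w_h=f_{K_h}f_{I_h}^\top.
\]
These satisfy
\begin{equation}\label{eq:cancel}
\sum_\omega[u_h,v_{h'},w_{h''}]=
\begin{cases}\MM_{s,s,s},&h=h'=h'',\\0,&\text{otherwise.}\end{cases}
\end{equation}
The first case is \eqref{eq:frame}, since $I_h,J_h,K_h$ partition the positions. In the second case, Lemma~\ref{lem:puzzle} gives a position $c$ for which $f_{\omega_c}$ occurs exactly once, so the sum over $\omega_c$ vanishes.

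Give the members $\nu$ of each group distinct labels $h(\nu)\le a_t$. For each group $G$ and each $\omega$, form one term with factors
\begin{gather*}
U=\sum_{\nu\in G}x_\nu^{1/3}\alpha_\nu\beta_\nu^\top\otimes u_{h(\nu)},\qquad
V=\sum_{\nu\in G}x_\nu^{1/3}\beta_\nu\gamma_\nu^\top\otimes v_{h(\nu)},\\
W=\sum_{\nu\in G}x_\nu^{1/3}\gamma_\nu\alpha_\nu^\top\otimes w_{h(\nu)}.
\end{gather*}
By \eqref{eq:cancel}, summing over $\omega$ removes every product involving different members of $G$. Summing over $G$ and using \eqref{eq:frame} leaves $\MM_{m,k,n}\otimes\MM_{s,s,s}=\MM_{ms,ks,ns}$. So this is a realization, with $(q+1)^{6t}=s^3/\eta$ terms per group.

Orthogonality within $G$ gives
\[
\|U\|^2=\|V\|^2=\|W\|^2=\eta^{2/3}\sum_{\nu\in G}x_\nu^{2/3},\qquad
UVW=\eta^{2/3}\sum_{\nu\in G}x_\nu\,\alpha_\nu\alpha_\nu^\top\otimes f_{I_{h(\nu)}}f_{I_{h(\nu)}}^\top.
\]
The nonzero eigenvalues of $UVW$ are thus $\eta x_\nu\le1$. The formulas for $L$ and $E$ follow from $N=N_0s^3$.
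\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:front}]
Let $\mathcal A$ be the closure of the set of pairs $(R/N,\Phi/N)=(1/L,E^2)$ arising from real spectrally bounded realizations. Composition with cubic realizations brings any two of them to a common square shape without changing their pairs. So square shapes suffice. It also follows that $\mathcal A$ is convex: compose a large cubic realization with the first on a chosen fraction of its terms, and with the second on the rest.

\emph{Integer speedups.} Take the cubic terms $(\alpha,\beta,\gamma)=(e_i,e_j,e_h)$ for $i,j,h\in\Z/a\Z$, with weight one. Group them into the $a^2$ orbits of $(i,j,h)\mapsto(i+1,j+1,h+1)$. If $a\le a_t$, Lemma~\ref{lem:agg} gives a square realization with
\begin{equation}\label{eq:integer}
\text{size }aq^{2t},\qquad L=a\eta,\qquad E=a\sqrt\eta.
\end{equation}
Letting $q\to\infty$ with $t$ fixed shows that $(1/a,p(a)/a)\in\mathcal A$.

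\emph{Speedups between one and two.} Let $x=b/c$ with integers $1\le b\le c$. By Horn's theorem on prescribed diagonals \cite{horn}, there is a real $c\times c$ orthogonal projection of rank $b$ with constant diagonal $x$. Factoring it gives unit vectors $y_1,\dots,y_c\in\R^b$ with $x\sum_hy_hy_h^\top=I_b$. For $i,j\in\Z/2\Z$ and $1\le h\le c$, form a group from
\[
(e_i,\,e_j,\,e_h\oplus0)\ \text{with weight }1
\quad\text{and}\quad
(e_{i+1},\,e_{j+1},\,0\oplus y_h)\ \text{with weight }x.
\]
These satisfy the hypotheses of Lemma~\ref{lem:agg} for the shape $\langle2,2,c+b\rangle$, with $g=4c$. Letting $q\to\infty$ gives $(1/L,p(L)/L)\in\mathcal A$ at $L=1+x$, and by closure at every $L\in[1,2]$.

\emph{Remaining speedups.} We now have $(1/L,\psi(L)/L)\in\mathcal A$ at the positive integers and on $[L_0,2]$. On each remaining interval $\psi$ is affine, so $\psi(L)/L$ is affine in $1/L$, and convexity of $\mathcal A$ fills the interval. To meet the constraint $L(D)\ge L$ exactly, approximate the point at some $L'>L$ and let $L'\downarrow L$.
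\end{proof}

\subsection{Quantitative Consequences at Strassen's Multiplication Count}

At the speedup $8/7$ of one Strassen step, the frontier is $\sqrt{(7+\sigma)/8}=1.3067\ldots$, compared with $5/3$ for the shape $\langle2,2,2\rangle$. At speedup $(8/7)^\ell$ it lies between $(8/7)^\ell$ and $\lceil(8/7)^\ell\rceil$. These values allow arbitrarily large shapes. Almost all of the exponential gain survives when the size is held at $2^\ell$.

\begin{theorem}[fixed size and count]\label{thm:size}
Consider realizations of $\langle2^\ell,2^\ell,2^\ell\rangle$ with at most $7^\ell$ terms.
\begin{enumerate}
\item[(i)] Each has $E\ge(8/7)^{\ell/2}$, and each spectrally bounded one has $E\ge(8/7)^\ell$.
\item[(ii)] For all sufficiently large $\ell$, some real spectrally bounded one has $E\le1.1436^\ell$.
\item[(iii)] For every $\ell\ge5$, some real one has $\Phi<\frac15(200/9)^\ell$.
\end{enumerate}
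\end{theorem}
\begin{proof}
Part (i) is \eqref{eq:floor}.

For (ii), use \eqref{eq:integer} with $q=256$ and $t=\lceil0.04858\,\ell\rceil$, and let $a=2^b$ be the largest power of two not exceeding $a_t$. Then $b\le4t$ and $b=4t-o(t)$. Also $\eta=2^{-\delta t}$, where $\delta=6\log_2(257/256)=0.033747\ldots$. The size is $2^{b+16t}\le2^{20t}$, which divides $2^\ell$ for large $\ell$. Compose with a cubic realization to reach size $2^\ell$. For large $\ell$,
\begin{align*}
\log_2L&=(4-\delta)\,t-o(t)>0.19267\,\ell>\ell\log_2(8/7),\\
\log_2E&\le(4-\delta/2)\,t<0.19351\,\ell<\ell\log_21.1436.
\end{align*}
The first line says that $R<7^\ell$.

For (iii), Appendix~C gives a real realization of $\langle32,32,32\rangle$ with
\[
R=15436<7^5,\qquad\Phi\le1024352<\tfrac15(200/9)^5.
\]
Compose it $\ell-5$ times with $T^*$.
\end{proof}

Splitting a term into two halves lowers $\Phi$ and does not raise $\varrho$, so the same statements hold with exactly $7^\ell$ terms. At size $32$ the error constant falls from $(5/3)^5>12.8$ to below $5.6$. Table~\ref{tab:scope} lists each bound with the class to which it applies.

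\begin{table}[t]
\centering
\small
\begin{tabular}{@{}llcc@{}}
\toprule
Class & Constraint & Lower bound & Upper bound\\
\midrule
Strassen-type recursions & depth $\ell$ & $(5/3)^\ell$ & $(5/3)^\ell$\\
Spectrally bounded & speedup $\ge L$, any shape & $\sqrt{\psi(L)/L}$ & $\sqrt{\psi(L)/L}$\\
Spectrally bounded & size $2^\ell$, $R\le7^\ell$ & $(8/7)^\ell$ & $1.1436^\ell$\\
All realizations & speedup $\ge L$, any shape & $\sqrt L$ & $\sqrt{\psi(L)/L}$\\
All realizations & size $2^\ell$, $R\le7^\ell$ & $(8/7)^{\ell/2}$ & $1.1436^\ell$\\
\bottomrule
\end{tabular}
\caption{Bounds on the infimum of the error constant $E$. The entries $1.1436^\ell$ require $\ell$ large. The last two lower bounds follow from \cite{derksen}.}
\label{tab:scope}
\end{table}

The construction also lowers the growth factor. In \eqref{eq:integer} every term has norm $\eta a^{3/2}$, so $\Gamma=N\sqrt a$ exactly. Take $q=128$ and $a=a_t$. The size is $n=2^{18t-o(t)}$, and
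\[
R=n^{(8+6\log_2129)/18+o(1)},\qquad\Gamma=n^{3+1/9+o(1)}.
\]
For large $t$ this gives $R\le n^{2.782}$ together with $\Gamma\le n^{3.112}$. Powers of $T^*$ have the exponents $2.807\ldots$ and $3.592\ldots$. Powers of the rank-48 DPS scheme, whose growth factor is $64(1+\sqrt2)$ \cite{dps48}, have $2.792\ldots$ and $3.635\ldots$.

\section{Conclusion}

The factor $(5/3)^\ell$ is the exact cost of Strassen's recursion, and neither complex coefficients nor independent bases at the nodes reduce it. The multiplication count alone costs much less. Among spectrally bounded realizations, the best error constant equals the speedup at every integer and is given by $\sqrt{\psi(L)/L}$ in between. At Strassen's own size and count, the asymptotic cost per level in that class lies between $8/7$ and $1.1436$.

The scopes of these statements differ. The constructions are unconditional, while the matching lower bound uses $\varrho\le1$. We have not proved that $E\ge L$ holds for all realizations, and we know of no counterexample. We also leave open whether the Kronecker power of $T^*$ minimizes $\Phi$ among all realizations with $7^\ell$ terms for $\ell=2,3,4$. Finally, speedup here counts multiplications only, the realizations near the frontier are very large, and any statement about fp8 error depends on the noise model of \cite{xie}.

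\appendix
\section*{Technical Appendix}
Appendix~A verifies the properties of $\psi$. Appendix~B constructs the partitions, and Appendix~C gives the realization of size $32$.

\section{The Convex Minorant}

Section~4.1 uses that $\psi$ is a continuous, convex, increasing minorant of $p$, and that $\psi(L)/L$ increases. We treat three ranges.

\paragraph{The range $0\le\tau\le1$.} Here $p(\tau)=\tau^2\ge1+2(\tau-1)\ge1+\sigma(\tau-1)=\psi(\tau)$.

\paragraph{The range $1<\tau\le2$.} Put $y=(\tau-1)^{2/3}$, so that $p=(1+y)^3$. The slope of the chord from $(1,1)$ is
\[
\frac{p(\tau)-1}{\tau-1}=3y^{-1/2}+3y^{1/2}+y^{3/2}.
\]
Its derivative in $y$ is $\frac32y^{-3/2}(y^2+y-1)$, so it is least at $y=1/\varphi$, that is, at $\tau=L_0$. The least value is $(\varphi^3-1)\varphi^{3/2}=\sigma$. Hence $\psi\le p$ on this range, and the first two pieces of $\psi$ meet at $L_0$. Moreover,
\[
p'(\tau)=2(1+y)^2y^{-1/2},\qquad p''(\tau)=\tfrac23y^{-2}(3y-1)(y+1).
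\]
Since $1/\varphi>1/3$, the slope increases on $[L_0,2]$, from $\sigma$ to $8$.

\paragraph{The range $\tau\ge2$.} Write $\tau=a+x$ with an integer $a\ge2$ and $0\le x\le1$. The weighted arithmetic--geometric mean inequality gives
\[
p(\tau)-a^3=3a^2x^{2/3}+3ax^{4/3}+x^2\ge(3a^2+3a+1)\,x^{\theta},\qquad
\theta=\frac{2a^2+4a+2}{3a^2+3a+1}.
\]
For $a\ge2$ we have $a^2-a-1>0$, so $\theta<1$ and $x^\theta\ge x$. Thus $p\ge\psi$, with equality at the integers. The successive slopes of $\psi$ here are $19,37,\dots$.

\medskip
The slopes of $\psi$ are therefore positive and nondecreasing on $[0,\infty)$. Finally,
\[
\frac{\psi(L)}L=\frac{\psi(L)-\psi(0)}L+\frac{1-\sigma}L.
\]
The first summand is nondecreasing by convexity, and the second is increasing because $\sigma>1$.

\section{The Partition Family}

We prove Lemma~\ref{lem:puzzle} by the method of \cite{cksu}. Let $M=\binom{2t}t$, so that $M\le2^{2t}$ and $M=2^{2t-o(t)}$. By Behrend's theorem \cite{behrend}, there is a nonempty set $\mathcal B$ of $M^{1-o(1)}$ integers in $[0,M/2)$ in which $b+b'=2b''$ forces $b=b'=b''$. The same implication holds modulo $M$, since both sides of the equation lie in $[0,M)$.

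Split the $6t$ positions into blocks $\Omega_1,\Omega_2,\Omega_3$ of size $2t$, and number the $t$-element subsets of each block by $\Z/M\Z$. The labels are the triples $h=(h_1,h_2,h_3)\in(\Z/M\Z)^3$ with
\[
h_1+h_2+h_3=0,\qquad h_1-h_2\in\mathcal B.
\]
Their number $a_t=M|\mathcal B|$ satisfies the stated bounds. Let $P_i\subset\Omega_i$ be the subset numbered $h_i$, let $\bar P_i=\Omega_i\setminus P_i$, and set
\[
I_h=P_1\cup\bar P_3,\qquad J_h=\bar P_1\cup P_2,\qquad K_h=\bar P_2\cup P_3.
\]

For labels $h,h',h''$, the three sets in the lemma are
\[
\Omega_1\cup P_2\cup\bar P_3,\qquad
\bar P_1'\cup\Omega_2\cup P_3',\qquad
P_1''\cup\bar P_2''\cup\Omega_3.
\]
Suppose that no position lies in exactly one of them. On $\Omega_1$ this forces $P_1'\subseteq P_1''$, and equal cardinalities give $h_1'=h_1''=:x$. The other two blocks likewise give $h_2=h_2''=:y$ and $h_3=h_3'=:z$. The elements of $\mathcal B$ attached to $h,h',h''$ are then
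\[
-2y-z,\qquad 2x+z,\qquad x-y.
\]
The first two sum to twice the third, so all three are equal. It follows that $x+y+z=0$, and hence $h=h'=h''=(x,y,z)$. \qed

\section{A Realization of Size 32}

The identity below is a form of Pan's aggregation with implicit canceling \cite{pan}. We impose its zero-sum conditions by an isometry, as in \cite{sb}, and bound the resulting $\Phi$.

Let $Q\in\R^{17\times16}$ have orthonormal columns orthogonal to the all-ones vector. Split $32\times32$ matrices $A,B,C$ into $16\times16$ blocks, and replace each block $X$ by $QXQ^\top$. Denote the new blocks by $A_{ab},B_{ab},C_{ab}$, with $a,b\in\{0,1\}$. Their row and column sums vanish, and
\[
\tr(ABC)=\sum_{a,b,c}\tr(A_{ab}B_{bc}C_{ca}).
\]

\paragraph{The aggregate.} For nine $17\times17$ matrices with zero row and column sums, put
\begin{multline*}
G=\sum_{i,j,k}\bigl(A_1(i,j)+A_2(j,k)+A_3(k,i)\bigr)\bigl(B_1(j,k)+B_2(k,i)+B_3(i,j)\bigr)\\
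\times\bigl(C_1(k,i)+C_2(i,j)+C_3(j,k)\bigr).
\end{multline*}
Expand the product. If exactly two factors of a monomial use the same index pair, the third contains an index that occurs nowhere else, and the sum vanishes. Writing $\langle X,Y,Z\rangle_\circ=\sum_{i,j}X(i,j)Y(i,j)Z(i,j)$, the other nine monomials give
\begin{align*}
G={}&\tr(A_1B_1C_1)+\tr(A_2B_2C_2)+\tr(A_3B_3C_3)\\
&+\tr(A_1C_3B_2)+\tr(A_2C_1B_3)+\tr(A_3C_2B_1)\\
&+17\bigl(\langle A_1,B_3,C_2\rangle_\circ+\langle A_2,B_1,C_3\rangle_\circ+\langle A_3,B_2,C_1\rangle_\circ\bigr).
\end{align*}

\paragraph{Exactness.} For $a\in\{0,1\}$ and $b=1-a$, let $G_a$ be the aggregate in which all three triples $(A_i,B_i,C_i)$ equal $(A_{aa},B_{aa},C_{aa})$. Let $G_a'$ be the aggregate whose triples are, in order,
\[
(-A_{aa},B_{ab},-C_{ba}),\qquad(A_{ba},B_{aa},C_{ab}),\qquad(A_{ab},B_{ba},C_{aa}).
\]
Consider $\sum_a(G_a/3+G_a')$. The first lines of the expansions supply each of the eight block traces once. The second line of $G_a/3$ is $\tr(A_{aa}C_{aa}B_{aa})$, and that of $G_a'$ is
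\[
-\tr(A_{aa}C_{aa}B_{aa})-\tr(A_{ba}C_{ba}B_{ba})+\tr(A_{ab}C_{ab}B_{ab}).
\]
These cancel in the sum over $a$. The third lines leave eight entrywise sums with coefficients $\pm17$. Subtracting them term by term gives $\tr(ABC)$.

\paragraph{Count and norms.} The summand of $G_a$ is invariant under cyclic shifts of $(i,j,k)$. So $G_a/3$ consists of $(17^3-17)/3=1632$ products, one for each nonconstant orbit, and $17$ monomials with coefficient $9$. Each $G_a'$ consists of $17^3=4913$ products. In each of these $2(1632+4913)=13090$ products, every factor is a signed sum of three distinct entries, so $\lambda^2=27$ in the enlarged coordinates. The corrections are $8\cdot17^2=2312$ monomials with $\lambda^2=289$. The enlargement is an isometry, so expressing a linear form in the original entries cannot increase its norm. Therefore
\begin{align*}
R&=13090+34+2312=15436<16807=7^5,\\
\Phi&\le13090\cdot27+34\cdot81+2312\cdot289=1024352.
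\end{align*}
Since $(200/9)^5>5419228$, this proves the bound used in Theorem~\ref{thm:size}(iii). \qed

\end{document}
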